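\documentclass[11pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Jt}{\widetilde{J}}
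\newcommand{\oeta}{\overline{\eta}}
\newcommand{\oth}{\overline{\theta}}
\newcommand{\oTh}{\overline{\Theta}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\slope}{|\partial J|}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Leb}{Leb}

\title[Rigidity of the \L{}ojasiewicz--Simon inequality]{A rigidity result for the \L{}ojasiewicz--Simon inequality in a continuous model of deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the continuous-depth mean-field network with weight decay, for which Isobe obtained a \L{}ojasiewicz--Simon inequality and convergence of training under a parameter-Hessian condition.
We ask at which critical points the inequality is actually true.
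If it holds, with any exponent or even with any desingularizing function, then the Hamiltonian of every layer has exactly one critical point; in particular, the network has width one.
Conversely, if these critical points are nondegenerate, then the inequality holds, and it yields convergence without convexity or regularity of the initial data.
The nondegeneracy cannot be given up even in a single layer.
We construct an analytic model with strictly convex Hamiltonians in which training from every sufficiently small initialization, zero included, winds forever around a circle of global minimizers.
All trajectories of the same model converge once the weight decay is increased by any amount.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A residual network of large depth and width can be described by an ordinary differential equation driven by one probability measure per layer, and its training by a gradient flow of Wasserstein type.
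Several optimality theorems for mean-field training take the convergence of this flow as a hypothesis \cite{CB,Lu,Ding}.
For finitely many parameters and an analytic, coercive objective, the hypothesis is automatic, because \L{}ojasiewicz's gradient inequality holds at every critical point \cite{Loj63,Loj84}.

Isobe \cite{Isobe} carried this argument over to the $L^2$-regularized continuous model.
He proved a \L{}ojasiewicz--Simon inequality on a full Wasserstein ball around a critical point, and deduced convergence for initial data that have bounded support and are regular in depth.
His structural hypothesis, the parameter-Hessian condition, makes the potential felt by each neuron strongly convex.
All neurons of a critical layer then sit at the same point.
Thus the model is infinitely wide, but the critical points covered by the theorem have width one.

This paper asks whether that collapse is caused by the hypothesis or by the inequality itself.
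We prove that it is caused by the inequality: no gradient inequality of Kurdyka--\L{}ojasiewicz type holds at a critical point of width greater than one.
The necessary condition that we find is also sufficient up to a nondegeneracy, and this gives a convergence theorem that contains the one in \cite{Isobe}.
Finally, we show that a degeneracy in one layer can destroy both the inequality and convergence, for an open set of initial data.

\subsection{Model and training dynamics}
We use the setting of \cite{Isobe}.
The depth variable is $t\in I\coloneqq[0,1]$, the label set $\Yc\subset\R^d$ is compact, and the data distribution $\mu_0$ is a compactly supported probability measure on $\R^d\times\Yc$.
A network is an element $\eta=(\eta_t)_{t\in I}$ of
\[
\Mc\coloneqq L^2(I;\mathcal P_2(\R^m)),\qquad
\dist(\eta,\zeta)^2\coloneqq\int_0^1W_2^2(\eta_t,\zeta_t)\dd t .
\]
It has \emph{width one} if almost every $\eta_t$ is a Dirac mass.
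We write $\delta_0$ for the network whose parameters all vanish, and $\Dc_R$ for the closed ball of radius $R$ around it.

Fix a vector field $v\colon\R^d\times\R^m\to\R^d$ and a loss $\ell\colon\R^d\times\Yc\to\R$.
For a datum $(x,y)$, the state $X_t^\eta$ and the costate $P_t^\eta$ solve
\begin{equation}\label{eq:state}
\begin{aligned}
\dot X_t&=\int v(X_t,\theta)\dd\eta_t(\theta), & X_0&=x,\\
\dot P_t&=-\int D_xv(X_t,\theta)^\top P_t\dd\eta_t(\theta), & P_1&=\nabla_x\ell(X_1,y).
\end{aligned}
\end{equation}
With a weight decay $\epsilon>0$, the objective is
\[
J(\eta)\coloneqq L(\eta)+\frac\epsilon2\int_0^1\!\!\int|\theta|^2\dd\eta_t\dd t,\qquad
L(\eta)\coloneqq\int\ell(X_1^\eta,y)\dd\mu_0 .
\]
The \emph{layer potential} is the Pontryagin Hamiltonian, regarded as a function of the parameter:
\begin{equation}\label{eq:V}
V_t^\eta(\theta)\coloneqq\int P_t^\eta\cdot v(X_t^\eta,\theta)\dd\mu_0+\frac\epsilon2|\theta|^2 .
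\end{equation}
Since the state and the costate are continuous in $t$, it is defined for every $t\in I$.
By \cite[Corollary~3.3]{Isobe}, the metric slope of $J$ is given by
\begin{equation}\label{eq:slope}
\slope^2(\eta)=\int_0^1\!\!\int|\nabla V_t^\eta|^2\dd\eta_t\dd t ,
\end{equation}
and $\eta$ is called \emph{critical} if the slope vanishes.
The \emph{trajectory} from $\eta_0$ is the curve of maximal slope $\eta(\tau)$, $\tau\ge0$, in the sense of \cite{AGS}, with $\eta(0)=\eta_0$.
It exists and is unique by \cite[Theorem~2.7]{Isobe}.
\emph{Narrow convergence} of networks means narrow convergence of the measures $\mathrm dt\,\eta_t(\mathrm d\theta)$ on $I\times\R^m$.

\subsection{Main results and assumptions}
Assumption~\ref{ass}, stated at the end of this subsection, is in force throughout.
The \emph{\L{}ojasiewicz--Simon inequality} holds at a critical point $\oeta$ if there are $\alpha\in(0,1/2]$ and $C,\varrho>0$ such that
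\begin{equation}\label{eq:LS}
|J(\zeta)-J(\oeta)|^{1-\alpha}\le C\slope(\zeta)
\end{equation}
whenever $\dist(\zeta,\oeta)<\varrho$.
The weaker \emph{Kurdyka--\L{}ojasiewicz inequality} \cite{Kur,HM} asks for $\varrho>0$ and $\phi\in C([0,\varrho))\cap C^1((0,\varrho))$ with $\phi(0)=0$ and $\phi'>0$ such that
\begin{equation}\label{eq:KL}
\phi'\bigl(|J(\zeta)-J(\oeta)|\bigr)\,\slope(\zeta)\ge1
\end{equation}
whenever $\dist(\zeta,\oeta)<\varrho$ and $0<|J(\zeta)-J(\oeta)|<\varrho$.

\begin{definition}
A critical point $\oeta$ is \emph{monostable} if, for every $t\in I$, the potential $V_t^{\oeta}$ has exactly one critical point $\oth(t)$.
It is \emph{regular} if, in addition, the matrix $\nabla^2V_t^{\oeta}(\oth(t))$ is invertible for every $t\in I$.
\end{definition}

Both notions concern functions on $\R^m$.
A regular critical point may be a saddle of $J$, and the Hessian of $J$ there may have a kernel.

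\begin{theorem}[Rigidity]\label{thm:rigid}
If the Kurdyka--\L{}ojasiewicz inequality holds at a critical point $\oeta$, then $\oeta$ is monostable.
In particular, $\oeta_t=\delta_{\oth(t)}$ for a.e.~$t\in I$, and $\oth$ is continuous.
If \eqref{eq:LS} holds with $\alpha=1/2$, then $\oeta$ is regular.
\end{theorem}

For two-layer blocks such as $\tanh(a)\tanh(w\cdot x+b)$, it follows that the inequality fails at every critical point except possibly $\delta_0$, for all data, losses and weight decays (Example~\ref{ex:two}).

\begin{theorem}[Converse and long-time convergence]\label{thm:conv}
The \L{}ojasiewicz--Simon inequality holds at every regular critical point.
If a trajectory has a regular critical point as a narrow cluster point as $\tau\to+\infty$, then it has finite length and converges to that point in $\Mc$.
In particular, the trajectory from any $\eta_0\in\Mc$ converges if all critical points in $\{J\le J(\eta_0)\}$ are regular.
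\end{theorem}

Under the parameter-Hessian condition, the potentials are strongly convex on this sublevel set \cite[Remark~3.5]{Isobe}.
Hence Theorem~\ref{thm:conv} contains \cite[Theorems~1.1 and~5.1]{Isobe} and removes the assumptions of bounded support and depth regularity.
It also applies to some nonlinear parameterizations for every $\epsilon>0$ (Example~\ref{ex:bounded}).

The two theorems leave out the critical points that are monostable but not regular.
One might expect analyticity to compensate for the degeneracy, as it does in finite dimensions.
It does not.

\begin{theorem}[Nonconvergence at the threshold of convexity]\label{thm:spiral}
There are $v$, $\ell$ and a one-point data distribution, with $d=7$ and $m=5$, that satisfy Assumption~\ref{ass} and have the following properties.
\begin{enumerate}
\item For $\epsilon>2$, every trajectory converges in $\Mc$.
\item For $\epsilon=2$, the potential $V_t^\eta$ is strictly convex for all $\eta\in\Mc$ and $t\in I$.
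There are $R>0$ and a circle $\mathcal C\subset\Mc$ of global minimizers of $J$ such that, for every $\eta_0\in\Dc_R$, the $\omega$-limit set of the trajectory from $\eta_0$ is the whole of $\mathcal C$.
\item For $\epsilon=2$ and $\oeta\in\mathcal C$, the potential $V_t^{\oeta}$ is strongly convex for each $t<1$, but the Kurdyka--\L{}ojasiewicz inequality fails at $\oeta$.
\end{enumerate}
\end{theorem}

The ball $\Dc_R$ contains the zero initialization, centered Gaussian initializations of small variance, and small initializations of every finite width.

Our standing hypothesis is \cite[Assumption~1.3]{Isobe}.

\begin{assumption}[Analyticity and growth]\label{ass}
The field $v$ is real-analytic, and for some $C>0$ and $p\in[0,2)$,
\begin{gather*}
|v|\le C(1+|\theta|^p)(1+|x|),\qquad |D_\theta v|\le C(1+|\theta|^{(p-1)_+})(1+|x|),\qquad |D_\theta^2v|\le C(1+|x|^2),\\
|D_xv|+|D_x^2v|\le C(1+|\theta|^2),\qquad |D_xD_\theta v|\le C(1+|\theta|)(1+|x|).
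\end{gather*}
We have $|\ell(x,y)|\le C(1+|x|^2)$, and $L\ge0$ on $\Mc$.
Each compact subset of $\R^d$ has a complex neighborhood $U$ such that $\ell$ admits a continuous extension to $U\times\Yc$, holomorphic in $x$.
\end{assumption}

\subsection{Proof strategy: needle variations and a spiral valley}
Suppose that some layer potential has two critical values.
We move all neurons in an interval of layers of length $h$ to one of the two corresponding critical points.
For at least one choice, the objective changes by an amount of order $h$, while the slope is only $O(h)$.
This contradicts \eqref{eq:KL}.
A topological argument then shows that a coercive analytic function with one critical value has one critical point.

For the converse, we replace each layer of a competitor by the minimizer of its own potential.
The cost of the replacement is controlled by the slope.
The new network is uniformly close to $\oth$, so the classical Lyapunov--Schmidt reduction applies in $L^\infty$.
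Only closeness of the state and costate is needed, and therefore narrow compactness of the orbit is enough.

In Theorem~\ref{thm:spiral}, the objective penalizes the equation $\kappa\dot\xi=(2+\ii)\dot\kappa\xi$ in the depth variable.
The equation has analytic coefficients, but its solution $\xi=\kappa^{2+\ii}$ turns infinitely often as $\kappa\to0$.
The zero set of the penalty therefore contains a spiral of infinite length.
We add a very flat term that pushes the flow along the spiral, and prove that the flow cannot leave it.

\subsection{Related work}\leavevmode

\paragraph{Gradient inequalities in Wasserstein geometry}
Choi, Jeong, and Seo \cite{CJS} prove a \L{}ojasiewicz inequality for McKean--Vlasov free energies.
Daudin and Delarue \cite{DD} prove a local Polyak--\L{}ojasiewicz inequality for entropic mean-field neural ODEs with generic data.
In both cases entropy is present and the critical points are diffuse.
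Barboni, Peyr\'e, and Vialard \cite{BPV} obtain a local Polyak--\L{}ojasiewicz inequality for wide networks with $\epsilon=0$, where the potentials are not coercive.
Theorem~\ref{thm:rigid} shows that these results have no counterpart at wide critical points of the present model.
Obstructions to global Polyak--\L{}ojasiewicz inequalities for kernel discrepancies are given in \cite{RSW}; ours is local and applies to every desingularizing function.
For fields that are linear in the parameter, the inequality and convergence are due to Scagliotti \cite{Sca}.

\paragraph{Nonconvergent gradient flows}
The nonconvergent trajectory in \cite[Proposition~6.3]{Isobe} is adapted from Park and Pego \cite{PP}.
It relies on a double-well potential and a specially arranged initial law with infinitely many atoms.
Park and Pego stress that their examples are unstable; in the cubic case, an atom of mass exactly $1/3$ is necessary \cite[Proposition~1]{PP}.
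In Theorem~\ref{thm:spiral}, the potentials are convex and the initial data fill a ball.
Spiral valleys are the classical way to make a smooth, nonanalytic gradient flow fail to converge \cite{PdM,AMA}, and logarithmic spirals are familiar in singular optimal control \cite{ZB}.
Here the depth variable produces such a valley from analytic data.

\paragraph{Tools}
Needle variations come from the proof of the maximum principle \cite{Pont}; small transfers of mass between wells also drive the examples in \cite{PP}.
Lemma~\ref{lem:top} is an analytic version of an argument for smooth Polyak--\L{}ojasiewicz functions, whose minimizers form a contractible manifold, hence a point if the set is compact; see Boumal, Criscitiello, and Rebjock \cite{BCR}.
Lemma~\ref{lem:Linf} follows the reduction of Simon \cite{Simon,Chill}, with the second-variation calculus of \cite{Isobe}.

\subsection{Organization of the paper}
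Section~\ref{sec:prelim} records the calculus that we use.
Theorems~\ref{thm:rigid}, \ref{thm:conv}, and~\ref{thm:spiral} are proved in Sections~\ref{sec:rigid}, \ref{sec:conv}, and~\ref{sec:spiral}, respectively.
Section~\ref{sec:examples} contains examples, and Appendix~\ref{app} contains the proofs of two technical estimates.

\section{Metric framework and basic estimates}\label{sec:prelim}

\paragraph{Notation}
Let $\Omega\coloneqq I\times I$ carry the Lebesgue measure, and put $\Hc\coloneqq L^2(I\times\Omega;\R^m)$ and $\Vc\coloneqq L^\infty(I\times\Omega;\R^m)$.
Unlabeled norms $\|\cdot\|$ and inner products are those of $L^2(I\times\Omega)$.
A \emph{lift} of $\eta$ is an element $\Theta\in\Hc$ with $\Law\Theta_t=\eta_t$ for a.e.~$t$, and $\Jt(\Theta)\coloneqq J(\Law\Theta)$.
Any $\eta,\zeta\in\Mc$ have lifts with $\|\Theta-\Phi\|=\dist(\eta,\zeta)$ \cite[Lemma~5.3]{Isobe}.
Positive constants $c$ and $C$ may change from line to line.

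\subsection{The lifted objective}
We quote the following facts from \cite[Propositions~3.2, 5.5, 5.6, 5.8 and Corollaries~3.3, 5.9]{Isobe}.
Their proofs do not use the parameter-Hessian condition.

\begin{proposition}[Isobe]\label{prop:calc}\leavevmode
\begin{enumerate}
\item For $\eta,\zeta\in\Mc$,
\[
J(\zeta)-J(\eta)=\int_0^1\!\!\int_0^1\!\!\int V_t^{(1-s)\eta+s\zeta}\dd(\zeta_t-\eta_t)\dd t\dd s .
\]
\item The functional $\Jt$ is of class $C^1$ on $\Hc$, with $D\Jt(\Theta)_t=\nabla V_t^{\Law\Theta}(\Theta_t)$.
In particular, $\|D\Jt(\Theta)\|=\slope(\Law\Theta)$.
The map $D\Jt$ is Lipschitz on bounded sets.
\item Let $A_\Theta$ be multiplication by $\nabla^2V_t^{\Law\Theta}(\Theta_t)$.
There are compact self-adjoint operators $K_\Theta$ on $\Hc$, norm-continuous in $\Theta\in\Hc$, such that
\[
D\Jt(\Theta+h)-D\Jt(\Theta)=\int_0^1(A_{\Theta+sh}+K_{\Theta+sh})h\dd s .
\]
If $\Theta\in\Vc$, then $K_\Theta$ is bounded from $\Hc$ to $\Vc$.
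\item The maps $\Jt\colon\Vc\to\R$ and $D\Jt\colon\Vc\to\Vc$ are real-analytic, and the derivative of the latter at $\Theta$ is $A_\Theta+K_\Theta$.
\end{enumerate}
\end{proposition}

By (2) and the bound $\Jt(\Theta)\ge\frac\epsilon2\|\Theta\|^2$, the equation
\begin{equation}\label{eq:ode}
\partial_\tau\Theta=-D\Jt(\Theta)
\end{equation}
has a unique bounded global solution starting from any lift of $\eta_0$.
Along it, $\partial_\tau\Jt=-\|D\Jt\|^2$, and the metric speed of $\Law\Theta(\tau)$ is at most $\|D\Jt\|$.
Hence $\Law\Theta(\tau)$ is a curve of maximal slope, and so it is the trajectory from $\eta_0$.
The function $\|D\Jt(\Theta(\tau))\|$ is Lipschitz and square-integrable in $\tau$, and therefore
\begin{equation}\label{eq:tozero}
\|D\Jt(\Theta(\tau))\|\to0\qquad\text{as }\tau\to+\infty .
\end{equation}

\subsection{The state and the costate}
We regard $z_t^\eta\coloneqq(X_t^\eta,P_t^\eta)$ as an element of $\Zc\coloneqq C(\supp\mu_0;\R^{2d})$, and write $\|\cdot\|_\infty$ for the norm of $C(I;\Zc)$.
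For $z=(X,P)\in\Zc$, let $H(z,\theta)$ be the right-hand side of \eqref{eq:V} with $(X,P)$ in place of $(X_t^\eta,P_t^\eta)$.
Thus $V_t^\eta=H(z_t^\eta,\cdot)$.

\begin{lemma}[Basic estimates]\label{lem:basic}
For each $R>0$, there is $C_R>0$ with the following properties.
\begin{enumerate}
\item If $\eta,\zeta\in\Dc_R$, then $\|z^\eta\|_\infty\le C_R$ and $\|z^\eta-z^\zeta\|_\infty\le C_R\dist(\eta,\zeta)$.
\item If the layers of $\eta$ and $\zeta$ are supported in $\{|\theta|\le R\}$, then
\[
\|z_t^\eta-z_s^\eta\|_{\Zc}\le C_R|t-s|,\qquad \|z^\eta-z^\zeta\|_\infty\le C_R\Leb\{t\mid\eta_t\ne\zeta_t\}.
\]
The functions $z^\eta$ of all such networks are equicontinuous on $I\times\supp\mu_0$.
\item If $\|z\|_{\Zc}\le R$, then $H(z,\cdot)$ is real-analytic and $\theta\cdot\nabla_\theta H(z,\theta)\ge\frac\epsilon2|\theta|^2$ for $|\theta|\ge C_R$.
Moreover, $H$, $\nabla_\theta H$ and $\nabla_\theta^2H$ are Lipschitz on bounded subsets of $\Zc\times\R^m$.
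\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}.
By (1) and (3), the potentials of a given network are coercive, and their critical points lie in a ball independent of $t$.
By \eqref{eq:slope}, the layers of a critical point of $J$ are supported in that ball.

If $\oeta$ is monostable, then $\oth$ is bounded and has a closed graph, so it is continuous.
In this case $\oth(t)$ is the global minimizer of $V_t^{\oeta}$, and \eqref{eq:slope} gives $\oeta_t=\delta_{\oth(t)}$ for a.e.~$t$.

\section{Needle variations and collapse of the width}\label{sec:rigid}
In this section, $\oeta$ is a critical point and $V_t\coloneqq V_t^{\oeta}$.
Fix $t_0\in I$.
For $h\in[0,1]$, the interval $I_h\coloneqq[(1-h)t_0,(1-h)t_0+h]$ lies in $I$ and contains $t_0$.
For $\theta\in\R^m$, define
\[
\zeta_t^{h,\theta}\coloneqq\delta_\theta\quad(t\in I_h),\qquad \zeta_t^{h,\theta}\coloneqq\oeta_t\quad(t\notin I_h).
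\]
The curve $h\mapsto\zeta^{h,\theta}$ is continuous in $\Mc$ and starts at $\oeta$.

\begin{lemma}[Needle expansion]\label{lem:needle}
For fixed $\theta$, as $h\to0$,
\begin{align}
J(\zeta^{h,\theta})-J(\oeta)&=hV_{t_0}(\theta)-\int_{I_h}\!\int V_t\dd\oeta_t\dd t+O(h^2),\label{eq:needleJ}\\
\slope(\zeta^{h,\theta})&=\sqrt h\,|\nabla V_{t_0}(\theta)|+O(h).\label{eq:needleS}
\end{align}
\end{lemma}
\begin{proof}
The networks $(1-s)\oeta+s\zeta^{h,\theta}$, $s\in[0,1]$, are supported in a fixed ball and agree with $\oeta$ outside $I_h$.
By Lemma~\ref{lem:basic}, their potentials differ from $V_t$ by $O(h)$ in the $C^1$ norm on that ball, uniformly in $s$ and $t$.
In the same norm, $V_t-V_{t_0}=O(h)$ for $t\in I_h$.
Proposition~\ref{prop:calc}(1) now gives \eqref{eq:needleJ}.

On the support of $\zeta_t^{h,\theta}$, the gradient of the potential of $\zeta^{h,\theta}$ equals $\nabla V_{t_0}(\theta)+O(h)$ for $t\in I_h$.
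For a.e.~$t\notin I_h$ it is $O(h)$, because $\nabla V_t=0$ on $\supp\oeta_t$.
The triangle inequality in \eqref{eq:slope} gives \eqref{eq:needleS}.
\end{proof}

We next use a theorem of Borel and Haefliger \cite{BH}: a nonempty compact real-analytic set $Z$ of dimension $j$ carries a fundamental class modulo $2$, so that $H_j(Z;\mathbb Z/2)\ne0$.

\begin{lemma}[One critical value implies one critical point]\label{lem:top}
Let $V\colon\R^m\to\R$ be real-analytic and coercive.
If every critical point of $V$ is a global minimizer, then $V$ has exactly one critical point.
\end{lemma}
\begin{proof}
Assume that $\min V=0$, and let $Z\coloneqq V^{-1}(0)$.
Fix a sublevel set of $V$.
It is compact, and $\nabla V\ne0$ outside $Z$, so the classical \L{}ojasiewicz inequality gives $V^{1-\alpha}\le C|\nabla V|$ on it for some $\alpha\in(0,1/2]$.
The flow $\varphi_s$ of $-\nabla V$ then satisfies
\begin{equation}\label{eq:length}
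\partial_sV(\varphi_s(\theta))\le-C^{-2}V(\varphi_s(\theta))^{2-2\alpha},\qquad
\int_s^\infty|\partial_\sigma\varphi_\sigma(\theta)|\dd\sigma\le\frac C\alpha V(\varphi_s(\theta))^\alpha .
\end{equation}
Thus $\varphi_s$ converges uniformly on each sublevel set as $s\to\infty$, and its limit is a continuous retraction of $\R^m$ onto $Z$.
Hence $Z$ is contractible.
By the Borel--Haefliger theorem, $Z$ has dimension zero.
Being finite and connected, it is a point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that some $V_{t_0}$ has critical points $\theta_0$ and $\theta_1$ with $\Delta\coloneqq V_{t_0}(\theta_1)-V_{t_0}(\theta_0)>0$.
Set
\[
D(h)\coloneqq\max_{j=0,1}|J(\zeta^{h,\theta_j})-J(\oeta)| .
\]
By \eqref{eq:needleJ}, $J(\zeta^{h,\theta_1})-J(\zeta^{h,\theta_0})=h\Delta+O(h^2)$.
Together with \eqref{eq:needleS}, this gives $h_0>0$ such that, for $h\le h_0$ and $j=0,1$,
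\[
\frac{h\Delta}3\le D(h)<\varrho,\qquad \dist(\zeta^{h,\theta_j},\oeta)<\varrho,\qquad \slope(\zeta^{h,\theta_j})\le Ch .
\]
Since $D$ is continuous and $D(0)=0$, every $s\in(0,D(h_0))$ equals $D(h)$ for some $h\le h_0$, and then $h\le3s/\Delta$.
Applying \eqref{eq:KL} to the variation that attains the maximum, we obtain $\phi'(s)\ge c/s$.
This is incompatible with the continuity of $\phi$ at $0$.
Therefore each $V_{t_0}$ has only one critical value, and $\oeta$ is monostable by Lemma~\ref{lem:top}.

Now suppose that \eqref{eq:LS} holds with $\alpha=1/2$.
Apply it to $\zeta^{h,\theta}$, square, divide by $h$, and let $h\to0$.
Lemma~\ref{lem:needle} and the continuity of $\oth$ give
\[
V_{t_0}(\theta)-\min V_{t_0}\le C^2|\nabla V_{t_0}(\theta)|^2\qquad\text{for all }\theta\in\R^m .
\]
The length bound in \eqref{eq:length} yields $|\theta-\oth(t_0)|^2\le4C^2(V_{t_0}(\theta)-\min V_{t_0})$.
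Hence the Hessian at $\oth(t_0)$ is positive definite.
\end{proof}

\begin{remark}[Finite width]
If the layers of $\oeta$ are empirical measures of $N$ points, then so are those of $\zeta^{h,\theta}$.
The proof therefore applies to neural ODEs of width $N$, with parameters in $L^2(I;(\R^m)^N)$.
A Kurdyka--\L{}ojasiewicz inequality in that Hilbert space forces all $N$ neurons to coincide.
\end{remark}

\begin{remark}[One-sided inequalities]
Suppose that \eqref{eq:KL} is required only when $J(\zeta)>J(\oeta)$.
At a local minimizer, this changes nothing.
At a general critical point, take $t_0$ to be a Lebesgue point of $t\mapsto\int V_t\dd\oeta_t$.
The argument above shows that no critical value of $V_{t_0}$ exceeds $\int V_{t_0}\dd\oeta_{t_0}$.
Thus almost every layer must be carried by the \emph{highest} critical level of its potential.
\end{remark}

\section{\texorpdfstring{\L{}ojasiewicz--Simon}{Lojasiewicz--Simon} inequality and long-time convergence}\label{sec:conv}
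We prove the inequality in a form that measures closeness only through the state and the costate.

\begin{proposition}[Gradient inequality at a regular point]\label{prop:weak}
Let $\oeta$ be a regular critical point.
There are $\alpha\in(0,1/2]$ and $C,\varrho>0$ such that \eqref{eq:LS} holds for every $\zeta\in\Mc$ with $\|z^\zeta-z^{\oeta}\|_\infty<\varrho$ and $\slope(\zeta)\le1$.
\end{proposition}

\subsection{Reduction to a uniform neighborhood}
For a critical point $\oTh$ of $\Jt$, the lifted inequality is
\begin{equation}\label{eq:LSlift}
|\Jt(\Phi)-\Jt(\oTh)|^{1-\alpha}\le C\|D\Jt(\Phi)\| .
\end{equation}
We shall twice transfer it from one point to another.
Suppose that $\Phi$ and $\Phi'$ lie in a fixed bounded set and that
\begin{equation}\label{eq:transfer}
\|\Phi-\Phi'\|\le C\|D\Jt(\Phi)\| .
\end{equation}
The Lipschitz continuity of $D\Jt$ gives $\|D\Jt(\Phi')\|\le C\|D\Jt(\Phi)\|$ and $|\Jt(\Phi)-\Jt(\Phi')|\le C\|D\Jt(\Phi)\|^2$.
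Since $1/(1-\alpha)\le2$, the inequality \eqref{eq:LSlift} for $\Phi'$ implies the one for $\Phi$, with a larger constant.

\begin{lemma}[The inequality in $L^\infty$]\label{lem:Linf}
Let $\oTh\in\Vc$ be a critical point of $\Jt$ such that the matrix field $A_{\oTh}$ has an essentially bounded inverse.
Then \eqref{eq:LSlift} holds on a neighborhood of $\oTh$ in $\Vc$, for some $\alpha\in(0,1/2]$.
\end{lemma}
\begin{proof}
Write $A\coloneqq A_{\oTh}$ and $K\coloneqq K_{\oTh}$.
The operator $A+K$ is self-adjoint and Fredholm on $\Hc$.
Its kernel $\mathcal N$ lies in $\Vc$, since $h=-A^{-1}Kh$ for $h\in\mathcal N$.
Let $Q$ be the orthogonal projection onto $\mathcal N$.
Then $A+K+Q$ is an isomorphism of $\Hc$.
It is also an isomorphism of $\Vc$, because $(A+K+Q)h=f\in\Vc$ implies $h=A^{-1}(f-Kh-Qh)\in\Vc$.

Hence $\Xi(h)\coloneqq D\Jt(\oTh+h)+Qh$ has an analytic inverse near $0$ in $\Vc$.
By Lemma~\ref{lem:basic} and Proposition~\ref{prop:calc}(3), $A_{\oTh+h}+K_{\oTh+h}\to A+K$ in the operator norm of $\Hc$ as $\|h\|_{\Vc}\to0$.
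It follows that
\[
\|\Xi(h)-\Xi(h')\|\ge c\|h-h'\|
\]
for $h$ and $h'$ in a small ball of $\Vc$.

The function $j(\nu)\coloneqq\Jt(\oTh+\Xi^{-1}(\nu))$ is analytic near $0$ in the finite-dimensional space $\mathcal N$, and $|\nabla j(\nu)|\le C\|D\Jt(\oTh+\Xi^{-1}(\nu))\|$.
The classical \L{}ojasiewicz inequality gives \eqref{eq:LSlift} at the points $\oTh+\Xi^{-1}(\nu)$; this is trivial if $\mathcal N=\{0\}$.
For $h$ small in $\Vc$, put $h'\coloneqq\Xi^{-1}(Qh)$.
Then $\Xi(h)-\Xi(h')=D\Jt(\oTh+h)$, so \eqref{eq:transfer} holds with $\Phi=\oTh+h$ and $\Phi'=\oTh+h'$.
\end{proof}

Lemma~\ref{lem:Linf} allows wide critical points.
It does not contradict Theorem~\ref{thm:rigid}, since needle variations are small in $\Hc$ but not in $\Vc$.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
\textbf{Step 1 (a global error bound in each layer).}
The matrices $\nabla^2V_t^{\oeta}(\oth(t))$ are positive definite and continuous in $t$.
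By Lemma~\ref{lem:basic}(3), there are $c,\sigma,\varrho>0$ such that, for all $t\in I$ and $\|z-z_t^{\oeta}\|_{\Zc}<\varrho$,
\begin{align*}
\nabla_\theta^2H(z,\theta)&\succeq c\Id&&\text{if }|\theta-\oth(t)|\le\sigma,\\
|\nabla_\theta H(z,\theta)|&\ge c|\theta-\oth(t)|&&\text{if }|\theta-\oth(t)|\ge\sigma .
\end{align*}
For large $|\theta|$, the second bound follows from the growth estimate in that lemma.
The remaining pairs $(t,\theta)$ form a compact set, on which $\nabla V_t^{\oeta}(\theta)$ does not vanish by monostability.

Let $\theta^*(z)$ minimize $H(z,\cdot)$ on the ball $\{|\theta-\oth(t)|\le\sigma\}$.
Strong convexity gives
\[
c|\theta^*(z)-\oth(t)|\le|\nabla_\theta H(z,\oth(t))|\le C\varrho .
\]
After decreasing $\varrho$, the minimizer is interior.
It is then the only critical point of $H(z,\cdot)$, and
\begin{equation}\label{eq:error}
|\nabla_\theta H(z,\theta)|\ge\frac c2|\theta-\theta^*(z)|\qquad\text{for all }\theta\in\R^m .
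\end{equation}

\textbf{Step 2 (replacement of the layers).}
Let $\zeta$ be as in the statement, and let $\Phi$ be a lift of it.
The function $\Phi'_t\coloneqq\theta^*(z_t^\zeta)$ is continuous in $t$, being bounded with a closed graph, and $\|\Phi'-\oth\|_{\Vc}\le C\varrho$.
For small $\varrho$, Lemma~\ref{lem:Linf} with $\oTh=\oth$ gives \eqref{eq:LSlift} at $\Phi'$.
By \eqref{eq:error},
\[
\|\Phi-\Phi'\|\le\frac2c\|D\Jt(\Phi)\|\le\frac2c .
\]
Thus $\Phi$ lies in a fixed bounded set and \eqref{eq:transfer} holds.
The inequality passes to $\Phi$, where it is \eqref{eq:LS}.
\end{proof}

\subsection{Long-time convergence}
The next lemma takes the place of compactness of the orbit in $\Mc$.

\begin{lemma}[Narrow compactness of almost critical sequences]\label{lem:PS}
Let $(\zeta^n)$ be bounded in $\Mc$, with $\slope(\zeta^n)\to0$.
Then a subsequence converges narrowly to a critical point $\oeta$, and along it $\|z^{\zeta^n}-z^{\oeta}\|_\infty\to0$ and $J(\zeta^n)\to J(\oeta)$.
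\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}, there is a closed ball $B$ centered at $0$ such that $|\nabla V_t^{\zeta^n}(\theta)|\ge\frac\epsilon2|\theta|$ outside $B$, for all $n$ and $t$.
Pushing each layer forward by the projection onto $B$ moves $\zeta^n$ by at most $\frac2\epsilon\slope(\zeta^n)$ in $\Mc$.
Since $J$, $\slope$ and $\eta\mapsto z^\eta$ are Lipschitz on bounded sets, we may assume that all layers are supported in $B$.

Along a subsequence, the measures $\mathrm dt\,\zeta_t^n$ converge narrowly on the compact set $I\times B$.
The limit has first marginal $\Leb$, so it has the form $\mathrm dt\,\oeta_t$.
By Lemma~\ref{lem:basic}(2) and the Arzel\`a--Ascoli theorem, we may also assume that $z^{\zeta^n}$ converges uniformly.
Passing to the limit in the integral form of \eqref{eq:state} identifies its limit as $z^{\oeta}$.
The integrands in the definition of $J$ and in \eqref{eq:slope} are continuous and converge uniformly.
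Hence $J(\zeta^n)\to J(\oeta)$ and $\slope(\oeta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\oeta$ be regular.
On a small ball of $\Mc$ around $\oeta$, Proposition~\ref{prop:weak} and Lemma~\ref{lem:basic}(1) give \eqref{eq:LS} wherever $\slope\le1$.
Where $\slope>1$, it holds because $J$ is bounded on the ball.

Let $\Theta(\tau)$ solve \eqref{eq:ode}, put $\eta(\tau)\coloneqq\Law\Theta(\tau)$, and suppose that $\eta(\tau_n)\to\oeta$ narrowly with $\tau_n\to\infty$.
By \eqref{eq:tozero} and Lemma~\ref{lem:PS}, we may assume that $z^{\eta(\tau_n)}\to z^{\oeta}$ uniformly, and $\mathcal E(\tau)\coloneqq J(\eta(\tau))-J(\oeta)$ decreases to $0$.
If $\mathcal E$ vanishes at a finite time, the trajectory is constant from then on.
Otherwise, for large $\tau$ with $\|z^{\eta(\tau)}-z^{\oeta}\|_\infty<\varrho$, Proposition~\ref{prop:weak} gives
\[
-\partial_\tau\mathcal E^\alpha=\alpha\mathcal E^{\alpha-1}\|D\Jt(\Theta)\|^2\ge\frac\alpha C\|\partial_\tau\Theta\| .
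\]
Thus the length of $\Theta$ from $\tau_n$ until this closeness first fails is at most $C\mathcal E(\tau_n)^\alpha$.
By Lemma~\ref{lem:basic}(1), it never fails if $n$ is large.
Hence the trajectory has finite length and converges in $\Mc$, necessarily to $\oeta$.

Finally, by \eqref{eq:tozero} and Lemma~\ref{lem:PS}, every trajectory has a narrow cluster point that is critical and lies in $\{J\le J(\eta_0)\}$.
This proves the last assertion.
\end{proof}

\section{Failure of convergence at the threshold of convexity}\label{sec:spiral}
We now prove Theorem~\ref{thm:spiral}.
We identify $\C$ with $\R^2$, and all derivatives are real derivatives.
Unless stated otherwise, $\epsilon=2$.

\subsection{The network and the loss}
Put $G(\sigma)\coloneqq\ee^{-\sigma}-1+\sigma$, which is convex, nonnegative, and zero only at $0$.
Let $g(s)\coloneqq\tanh s/\tanh1$, and define
\[
k(s,\rho)\coloneqq1-g(s)g(\rho),\qquad
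k_1(s,\rho)\coloneqq-g'(s)g(\rho)-\frac{g(s)}s\,\rho g'(\rho).
\]
These functions are analytic on $\R^2$ and bounded together with all their derivatives.
For each constant $a$, they satisfy $\frac{\mathrm d}{\mathrm dt}k(t,at)=k_1(t,at)$.
For a constant $\beta\in(0,1]$ and $\xi,u\in\C$, set
\begin{gather*}
M(s,\rho)\coloneqq5\beta^2k^2k_1^2,\qquad
q(s,\rho,\xi)\coloneqq(2+\ii)\,k_1\,\xi\exp(\beta^2k^4-|\xi|^2),\\
\Lambda(s,\rho,\xi,u)\coloneqq G(|u|^2-M)+\beta\,\ee^{-|u|^4}|ku-q|^2 .
\end{gather*}
The function $\Lambda$ is analytic and nonnegative, and
\[
\Lambda-|u|^2=\ee^{M-|u|^2}-1-M+\beta\,\ee^{-|u|^4}|ku-q|^2
\]
is bounded together with all its derivatives.

\begin{lemma}[Convexity]\label{lem:convex}
If $\beta$ is small enough, then $M\le1$ and
\begin{equation}\label{eq:convex}
\nabla_u^2\Lambda\succeq\Bigl(\tfrac12\min\{|u|^2,1\}+\beta k^2\Bigr)\Id
\end{equation}
everywhere.
\end{lemma}
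\begin{proof}
Write $\mathfrak m\coloneqq\min\{|u|^2,1\}$.
The constants in this proof do not depend on $\beta$.
We have $M\le C\beta^2k^2$, so $M\le1$ and $\ee^M\le1+2M$ for small $\beta$.
Since $G$ is convex, the Hessian of the first summand of $\Lambda$ is bounded below by
\[
2G'(|u|^2-M)\ge2(1-\ee^{-|u|^2})-4M\ge\mathfrak m-C\beta^2k^2 .
\]
For $\chi\coloneqq\ee^{-|u|^4}$, we have $1-\chi+(1+|u|^2)(|\nabla\chi|+|\nabla^2\chi|)\le C\mathfrak m$.
Since $k$ and $q$ are bounded, the product rule gives $\nabla_u^2(\chi|ku-q|^2)\succeq(2k^2-C\mathfrak m)\Id$.
The Hessian of $\Lambda$ is thus bounded below by $(1-C\beta)\mathfrak m+(2\beta-C\beta^2)k^2$.
\end{proof}

Fix such a $\beta$.
Write the parameter as $\theta=(a,b,u)\in\R\times\C\times\C$ and the state as $x=(s,\rho,w,\xi,x_7)\in\R\times\R\times\C\times\C\times\R$.
Let $\Yc=\{0\}$, and let the only input be $(0,0,1,\beta,0)$.
For an even integer $n\ge2$, to be chosen below, put
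\[
F(r)\coloneqq\frac{32\,r^{n+2}}{1+r^n},\qquad
\Psi(\rho,w,\xi)\coloneqq2G(|w|^2-1)+|\xi-\beta k(1,\rho)^2w|^2 .
\]
The network and the loss are
\begin{align*}
v(x,\theta)&\coloneqq\bigl(1,\ a,\ b,\ u,\ \Lambda(s,\rho,\xi,u)-|u|^2\bigr),\\
\ell(x,0)&\coloneqq x_7+\Psi(\rho,w,\xi)+F\Bigl(\frac{1-\rho}4\Bigr)-\rho^2-|w-1|^2+C_*,
\end{align*}
where $C_*\coloneqq40+\sup\bigl|\Lambda-|u|^2\bigr|$.

Both functions are analytic, $v$ satisfies the bounds of Assumption~\ref{ass} with $p=1$, and $\ell$ has quadratic growth.
From $F(r)\ge32r^2-32$ and $G(\sigma)\ge\sigma-1$, we obtain
\[
F\Bigl(\frac{1-\rho}4\Bigr)-\rho^2\ge-34,\qquad 2G(|w|^2-1)-|w-1|^2\ge-6 .
\]
The terminal value of $x_7$ is at least $40-C_*$.
Hence $L\ge0$, and Assumption~\ref{ass} holds.

For $\Theta=(a,b,u)\in\Hc$, the first components of the state are
\[
s_t=t,\qquad\rho_t=\int_0^t\E a_\sigma\dd\sigma,\qquad w_t=1+\int_0^t\E b_\sigma\dd\sigma,\qquad\xi_t=\beta+\int_0^t\E u_\sigma\dd\sigma .
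\]
Since $\|a\|^2-\rho_1^2=\|a-\rho_1\|^2$, and similarly for $b$, the objective is
\begin{equation}\label{eq:split}
\Jt(\Theta)=C_*+S(\Theta)+F(r(\Theta)),\qquad r(\Theta)\coloneqq\frac{1-\rho_1}4,
\end{equation}
where
\begin{equation}\label{eq:S}
S(\Theta)\coloneqq\|a-\rho_1\|^2+\|b-(w_1-1)\|^2+\int_0^1\E\Lambda(t,\rho_t,\xi_t,u_t)\dd t+\Psi(\rho_1,w_1,\xi_1).
\end{equation}
The functional $S$ is nonnegative and independent of $n$.
The functional $r$ is affine, with $\|Dr\|=1/4$.

The last component of the costate is identically $1$, because $v$ does not depend on $x_7$.
Therefore
\begin{equation}\label{eq:Vex}
V_t^{\Law\Theta}(a,b,u)=a^2+|b|^2+\Lambda(t,\rho_t,\xi_t,u)+(\text{an affine function of }(a,b,u)).
\end{equation}

\subsection{The spiral valley}
For $r\in[0,1/2]$, put $a^r\coloneqq1-4r\in[-1,1]$ and $\kappa_r(t)\coloneqq k(t,a^rt)$.
On $I$, we have $\kappa_r(t)\ge1-g(t)$ and $\kappa_r(t)\ge1-g((a^r)_+)$.
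Since $g(1)=1$ and $g'\ge g'(1)>0$ on $I$, it follows that
\begin{equation}\label{eq:kappa}
\kappa_r(t)\ge c(1-t+r).
\end{equation}
For $r\in(0,1/2]$, define the deterministic parameter field $\gamma(r)\coloneqq(a^r,b^r,u^r)$ by
\[
b^r\coloneqq\kappa_r(1)^{\ii}-1,\qquad u_t^r\coloneqq\beta(2+\ii)\,\kappa_r(t)^{1+\ii}\,\dot\kappa_r(t).
\]
Since $\kappa_r(0)=1$, its state satisfies $\rho_t=a^rt$, $\xi_t=\beta\kappa_r(t)^{2+\ii}$ and $w_1=\kappa_r(1)^{\ii}$.
Along this state, $k=\kappa_r$, $k_1=\dot\kappa_r$ and $|\xi|^2=\beta^2k^4$.
Hence
\[
|u^r|^2=M,\qquad ku^r=q,\qquad |w_1|=1,\qquad\xi_1=\beta\kappa_r(1)^2w_1 ,
\]
so that every term of \eqref{eq:S} vanishes.
Using also \eqref{eq:kappa} and $\kappa_{1/4}\equiv1$, we obtain
\begin{equation}\label{eq:gamma}
S(\gamma(r))=0,\qquad r(\gamma(r))=r,\qquad\gamma(1/4)=0,\qquad\|\gamma'(r)\|_{\Vc}\le C/r .
\end{equation}

As $r\to0$, the function $u^r$ converges uniformly to a function $u^0$.
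On the other hand, $\kappa_r(1)\to0$, so $1+b^r=\exp(\ii\log\kappa_r(1))$ runs around the unit circle infinitely often.
The set of cluster points of $\gamma(r)$ as $r\to0$ is therefore
\[
\mathcal C\coloneqq\{(1,\ee^{\ii\psi}-1,u^0)\mid\psi\in\R\}.
\]
We also regard $\mathcal C$ as a circle of width-one networks in $\Mc$.
By \eqref{eq:split} and continuity, $\Jt=C_*=\min\Jt$ on $\mathcal C$.

The walls of the valley flatten as $r\to0$, but only at a polynomial rate.

\begin{proposition}[Estimates near the valley]\label{prop:valley}
There is an integer $N\ge1$, independent of $n$, with the following property.
If $r\coloneqq r(\Theta)\in(0,1/2]$ and $e\coloneqq\Theta-\gamma(r)$ satisfies $\|e\|\le r^N$, then
\[
r^N\|e\|^2\le S(\Theta)\le r^{-N}\|e\|^2,\qquad
\|DS(\Theta)\|\ge r^N\|e\|,\qquad
|\langle DS(\Theta),\gamma'(r)\rangle|\le r^{-N}\|e\|^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:valley}.
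We now choose the even integer $n>3N$ so large that $32(n+2)^22^{3N-n}\le1$.
Then $(n+2)^2F(r)\le r^{3N+2}$ on $(0,1/2]$.
Since $0<F'(r)\le(n+2)F(r)/r$, it follows that
\begin{equation}\label{eq:F}
F(r)<r^{3N},\qquad F'(r)^2\le r^{3N}F(r),\qquad 0<F'(r)\le r^{3N}\qquad(0<r\le1/2).
\end{equation}

\subsection{Motion along the valley}
\begin{proof}[Proof of Theorem~\ref{thm:spiral}]
By \eqref{eq:convex} and \eqref{eq:Vex}, all potentials are strictly convex when $\epsilon=2$.
The costate does not depend on $\epsilon$, so they are $(\epsilon-2)$-strongly convex when $\epsilon>2$.
In that case every critical point is regular, and (1) follows from Theorem~\ref{thm:conv}.
From now on, $\epsilon=2$.

\textbf{Step 1 (a trapping region).}
With $r$ and $e$ as in Proposition~\ref{prop:valley}, set
\[
\mathcal U\coloneqq\bigl\{\Theta\in\Hc\bigm|0<r<\tfrac12,\ \ \|e\|<r^N,\ \ S<F(r),\ \ S+F(r)<F(\tfrac12)\bigr\}.
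\]
This set is open, and it contains $0=\gamma(1/4)$.
Hence it contains all lifts of all networks in some $\Dc_R$.

Let $\Theta(\tau)$ solve \eqref{eq:ode} with $\Theta(0)\in\mathcal U$, and suppose that it first leaves $\mathcal U$ at a finite time $T$.
At that time, $r\ge0$ and $S\le F(r)$.
The last inequality in the definition of $\mathcal U$ is still strict, because $\Jt$ is nonincreasing, and it implies $r<1/2$.
If $r=0$, then $S=0$, so $\Theta(T)$ minimizes $\Jt$ and is an equilibrium.
Uniqueness for \eqref{eq:ode} backward in time would then give $\Theta(0)=\Theta(T)$, which is false.

Thus $r>0$ and $\|e\|\le r^N$ at time $T$, and Proposition~\ref{prop:valley} applies.
It gives $\|e\|^2\le r^{-N}F(r)<r^{2N}$.
The only remaining way to leave $\mathcal U$ is to have $S=F(r)$ at time $T$.
The same proposition gives $\|DS\|^2\ge r^{3N}S$.
By \eqref{eq:F}, we then have, at time $T$,
\[
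\partial_\tau\bigl(S-F(r)\bigr)=-\langle DS-F'Dr,\,DS+F'Dr\rangle=-\|DS\|^2+\frac{F'(r)^2}{16}\le-\frac{15}{16}r^{3N}F(r)<0 .
\]
This is impossible, since $S-F(r)$ is negative before $T$ and zero at $T$.
Hence $\Theta(\tau)\in\mathcal U$ for all $\tau\ge0$.

\textbf{Step 2 (the flow does not stop).}
Pair $D\Jt=DS+F'(r)Dr$ with $\gamma'(r)$, and note that $\langle Dr,\gamma'(r)\rangle=1$.
By \eqref{eq:gamma} and Proposition~\ref{prop:valley},
\[
F'(r)\le\frac Cr\|D\Jt\|+r^{-3N}\|DS\|^2\le\frac Cr\|D\Jt\|+r^{-3N}\Bigl(\|D\Jt\|+\frac{F'(r)}4\Bigr)^2 .
\]
Suppose that $r(\Theta(\tau))$ has a cluster point $r_*>0$ as $\tau\to+\infty$.
Then \eqref{eq:tozero} and \eqref{eq:F} give
\[
0<F'(r_*)\le\frac{F'(r_*)^2}{16\,r_*^{3N}}\le\frac{F'(r_*)}{16},
\]
a contradiction.
Hence $r(\Theta(\tau))\to0$.

\textbf{Step 3 (the $\omega$-limit set).}
We have $\dist(\Law\Theta(\tau),\Law\gamma(r))=\|e\|<r^N\to0$.
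The function $r(\Theta(\tau))$ is continuous and positive, and tends to $0$.
After any given time, it therefore takes every sufficiently small positive value.
Hence the $\omega$-limit set of $\Law\Theta(\tau)$ is $\mathcal C$, which proves (2).

At a point of $\mathcal C$, we have $k(t,\rho_t)=1-g(t)^2>0$ for $t<1$.
The corresponding potentials are strongly convex by \eqref{eq:convex} and \eqref{eq:Vex}.
Suppose that \eqref{eq:KL} held at this point.
The trajectory from $\delta_0$ has $\Jt>C_*$, so it would satisfy $-\partial_\tau\phi(\Jt-C_*)\ge\|\partial_\tau\Theta\|$ whenever it is near the point.
It would then converge, by the length argument in the proof of Theorem~\ref{thm:conv}.
This contradicts (2) and proves (3).
\end{proof}

\begin{remark}[The role of continuous depth]
Discretize this network by the Euler scheme, with any finite depth and finite width.
The objective is then an analytic function of finitely many variables, and it is coercive by the same lower bound on the loss.
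Each of its gradient trajectories converges \cite{Loj84}.
The continuous trajectory from $\delta_0$ has width one at all times, so its nonconvergence is due to the depth alone.
\end{remark}

\section{Examples, sharpness, and limitations}\label{sec:examples}

\subsection{Two architectures}
Monostability can sometimes be decided without knowing the data.

\begin{example}[Two-layer blocks]\label{ex:two}
Suppose that $D_\theta v(x,0)=0$ for all $x$.
Then $0$ is a critical point of every layer potential.
By Theorem~\ref{thm:rigid}, the Kurdyka--\L{}ojasiewicz inequality fails at every critical point other than $\delta_0$.

This applies to $v(x,\theta)=\tanh(a)\tanh(w\cdot x+b)$, where $\theta=(a,w,b)\in\R^d\times\R^d\times\R$ and $\tanh$ acts componentwise.
This field satisfies the bounds of Assumption~\ref{ass}.
If some network has a smaller loss than $\delta_0$, then $\delta_0$ does not minimize $J$ for small $\epsilon$.
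The inequality then fails at every global minimizer.
\end{example}

\begin{example}[Convergence for every weight decay]\label{ex:bounded}
Let $v(x,\theta)=\sum_{j=1}^m\tanh(\theta_j)f_j(x)$, where the $f_j$ are analytic vector fields with bounded first and second derivatives.
Every potential has the form $\sum_j(c_j\tanh\theta_j+\frac\epsilon2\theta_j^2)$ with $c_j\in\R$.
Its critical points solve
\[
c_j+\epsilon\theta_j\cosh^2\theta_j=0\qquad(j=1,\dots,m).
\]
The map $s\mapsto s\cosh^2s$ is an increasing diffeomorphism of $\R$, so there is exactly one critical point, and it is nondegenerate.
By Theorem~\ref{thm:conv}, every trajectory converges, for every $\epsilon>0$ and all admissible losses and data.
The potential is nonconvex when some $|c_j|/\epsilon$ is large, and then the parameter-Hessian condition fails.
\end{example}

\subsection{Sharpness of the criterion}
No condition on the layer potentials of a critical point can be both necessary and sufficient for \eqref{eq:LS}.
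The following two models have identical potentials at $\delta_0$, but only one of them satisfies the inequality there.

\begin{example}[Equal potentials, different inequalities]
Take $d=2$, $m=1$, $\epsilon=2$, $\Yc=\{0\}$, the single input $0$, and
\[
v(x,\theta)=\bigl(\theta,\ \ee^{-\theta^2}+\lambda(\cos x_1-1)\bigr),\qquad\ell(x,0)=x_2+2,\qquad\lambda\in\{0,1\}.
\]
For both values of $\lambda$, we have $V_t^{\delta_0}=1+\Gamma$, where $\Gamma(\theta)\coloneqq G(\theta^2)\sim\theta^4/2$ near $0$.
Thus $\delta_0$ is a monostable critical point that is not regular.

For $\lambda=0$, we have $J(\zeta)-J(\delta_0)=\iint\Gamma\dd\zeta_t\dd t$ and $\slope^2(\zeta)=\iint|\Gamma'|^2\dd\zeta_t\dd t$.
Since $\Gamma\le C(|\Gamma'|^{4/3}+|\Gamma'|^2)$, H\"older's inequality gives \eqref{eq:LS} with $\alpha=1/4$.

For $\lambda=1$, the network $\zeta_t=\delta_{\dot x(t)}$ is critical if the scalar function $x$ solves
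\[
\frac{\mathrm d}{\mathrm dt}\Gamma'(\dot x)=-\sin x,\qquad x(0)=0,\qquad\dot x(1)=0 .
\]
The equation has the first integral $h=\dot x\Gamma'(\dot x)-\Gamma(\dot x)+1-\cos x$.
For small $h>0$, the corresponding level curve around the origin carries a periodic solution with amplitude $x_h\asymp h^{1/2}$ and speed $|\dot x|\asymp(x_h^2-x^2)^{1/4}$.
Its quarter period $T(h)=\int_0^{x_h}|\dot x|^{-1}\dd x\asymp h^{1/4}$ is continuous in $h$.
The boundary conditions can be met whenever $1/T(h)$ is an odd integer.
This gives a sequence of critical points that converges to $\delta_0$.
Multiplying the equation by $x$ yields $\int\dot x\Gamma'(\dot x)\dd t=\int x\sin x\dd t$, and hence
\[
J(\zeta)-J(\delta_0)=\int_0^1\bigl(\Gamma(\dot x)+\cos x-1\bigr)\dd t=\Bigl(-\frac14+o(1)\Bigr)\int_0^1x^2\dd t<0
\]
along the sequence.
Therefore \eqref{eq:KL} fails at $\delta_0$.
\end{example}

\subsection{Limitations}
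Theorem~\ref{thm:rigid} rules out an inequality on a full ball of $\Mc$.
It does not rule out convergence to a wide network, or an inequality that holds only along a given trajectory.
Its proof uses the coercivity of the potentials, and hence $\epsilon>0$ and $p<2$.
The threshold in Theorem~\ref{thm:spiral} refers to the true convexity of the potentials, for which the margin $a_R$ of \cite{Isobe} is only a lower bound.
The network and the loss in that theorem are built for the purpose; we make no such claim for standard blocks with the squared loss.

\appendix
\section{Technical proofs}\label{app}

\subsection{Estimates for the state and the costate}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By the Cauchy integral formula, $\nabla_x\ell$ and $\nabla_x^2\ell$ are continuous on $\R^d\times\Yc$.
For $\eta\in\Dc_R$, the function $t\mapsto\int(1+|\theta|^2)\dd\eta_t$ has integral at most $1+R^2$.
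Gronwall's inequality therefore bounds first $X^\eta$ and then $P^\eta$.

Let $f(X,P,\theta)\coloneqq(v(X,\theta),-D_xv(X,\theta)^\top P)$.
For bounded $(X,P)$, Assumption~\ref{ass} gives
\[
|f|+|D_{(X,P)}f|\le C(1+|\theta|^2),\qquad|D_\theta f|\le C(1+|\theta|).
\]
Applying Gronwall's inequality forward to the difference of the states, and then backward to the difference of the costates, we obtain
\[
\|z^\eta-z^\zeta\|_\infty\le C_R\int_0^1\Bigl\|\int f(z_t^\eta,\theta)\dd(\eta_t-\zeta_t)(\theta)\Bigr\|_{\Zc}\dd t .
\]
For lifts $\Theta$ and $\Phi$, the right-hand side is at most
\[
C_R\int_0^1\E\bigl[(1+|\Theta_t|+|\Phi_t|)|\Theta_t-\Phi_t|\bigr]\dd t\le C_R\|\Theta-\Phi\| .
\]
This proves (1).

In the situation of (2), $f$ is bounded, which gives the Lipschitz bound in $t$.
The integrand in the estimate for $z^\eta-z^\zeta$ is also bounded, and it vanishes where $\eta_t=\zeta_t$.
Comparing the solutions for two data points in the same way gives equicontinuity in $(x,y)$, since $\nabla_x\ell$ is uniformly continuous on compact sets.

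For (3), note that $v$ extends holomorphically to a complex neighborhood of any compact set.
The integral defining $H(z,\cdot)$ is therefore analytic.
The growth estimate follows from $|\nabla_\theta H-\epsilon\theta|\le C_R(1+|\theta|^{(p-1)_+})$ and $(p-1)_+<1$.
The Lipschitz bounds hold because the derivatives of $v$ are bounded on compact sets.
\end{proof}

\subsection{Estimates near the valley}\label{app:valley}
\begin{proof}[Proof of Proposition~\ref{prop:valley}]
Constants are independent of $r$, $\Theta$ and $n$.
Since $r\le1/2$, each constant is bounded by a fixed power of $1/r$.
Write $e=(\hat a,\hat b,\hat u)$, and let $\hat\rho_t$, $\hat w_t$ and $\hat\xi_t$ be the integrals over $[0,t]$ of $\E\hat a$, $\E\hat b$ and $\E\hat u$.
These are the differences between the states of $\Theta$ and $\gamma(r)$.
We have $|(\hat\rho_t,\hat w_t,\hat\xi_t)|\le\|e\|$, and $\hat\rho_1=0$ because $r(\Theta)=r(\gamma(r))$.

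Let $Y_t^r\coloneqq(a^rt,\beta\kappa_r(t)^{2+\ii},u_t^r)$ be the value of $(\rho,\xi,u)$ on the valley, and put $\hat Y_t\coloneqq(\hat\rho_t,\hat\xi_t,\hat u_t)$.
The derivative of $ku-q$ at $(t,Y_t^r)$ in the direction $\hat Y_t$ has the form
\[
f_t\coloneqq\kappa_r(t)\hat u_t+B_r(t)(\hat\rho_t,\hat\xi_t),
\]
where the linear maps $B_r(t)$ are uniformly bounded.
Define
\[
\Qc\coloneqq\|\hat a\|^2+\|\hat b-\hat w_1\|^2+\|f\|^2+|\hat\xi_1-\beta\kappa_r(1)^2\hat w_1|^2 .
\]

\textbf{Step 1 (the linearized equations control $e$).}
We have $|\hat\rho_t|\le\|\hat a\|\le\Qc^{1/2}$ and
\[
\Bigl|\frac{\mathrm d\hat\xi_t}{\mathrm dt}\Bigr|\le\frac1{\kappa_r(t)}\bigl(\E|f_t|+C|\hat\rho_t|+C|\hat\xi_t|\bigr),\qquad\hat\xi_0=0 .
\]
By \eqref{eq:kappa}, $1/\kappa_r\le C/r$ and $\int_0^1\kappa_r^{-1}\dd t\le C\log(1/r)$.
Gronwall's inequality therefore gives $\sup_t|\hat\xi_t|\le r^{-C}\Qc^{1/2}$.
The definition of $f$ then gives a bound of the same form for $\|\hat u\|$.
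The last term of $\Qc$ gives one for $|\hat w_1|$, and the second term gives one for $\|\hat b\|$.
Hence, for some $N_1$,
\begin{equation}\label{eq:Q}
\Qc\ge r^{N_1}\|e\|^2 .
\end{equation}

\textbf{Step 2 (the derivative across the valley).}
We claim that, for some $c_0>0$ and $\|e\|\le c_0r$,
\begin{equation}\label{eq:across}
\langle DS(\Theta),e\rangle\ge cr^2\Qc-Cr^{-6}\|e\|^3 .
\end{equation}
The first two terms of \eqref{eq:S} contribute exactly $2\|\hat a\|^2+2\|\hat b-\hat w_1\|^2$.
Both summands of $\Psi$ are nonnegative and vanish on the valley.
By Taylor's formula and $\hat\rho_1=0$, the term $\Psi$ contributes at least
\[
2|\hat\xi_1-\beta\kappa_r(1)^2\hat w_1|^2-C\|e\|^3 .
\]

For the integral term, $\hat u$ need not be small pointwise, and we use the convexity of $\Lambda$ in $u$.
Fix $(t,\omega)\in I\times\Omega$ and omit it from the notation; derivatives of $\Lambda$ are taken in $(\rho,\xi,u)$.
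Since $\Lambda\ge0=\Lambda(Y^r)$, we have $D\Lambda(Y^r)=0$.
The contribution of $(t,\omega)$ is thus
\[
\mathcal I\coloneqq D\Lambda(Y^r+\hat Y)[\hat Y]=\int_0^1D^2\Lambda(Y^r+\sigma\hat Y)[\hat Y,\hat Y]\dd\sigma .
\]
Put $\nu\coloneqq|(\hat\rho,\hat\xi)|\le\|e\|$.
If $c_0$ is small, then $k\ge cr$ along this segment by \eqref{eq:kappa}.
The second derivatives of $\Lambda$ are bounded, so \eqref{eq:convex} gives
\[
\mathcal I\ge cr^2|\hat u|^2-C|\hat u|\nu-C\nu^2 .
\]
Fix a large constant $C_1$.
If $|\hat u|\ge C_1r^{-2}\nu$, then $|f|\le C|\hat u|$ and the last display yields $\mathcal I\ge cr^2|f|^2$.
Otherwise, $|\hat Y|\le Cr^{-2}\|e\|$.
The third derivatives of $\Lambda$ are bounded, and so in this case
\[
\mathcal I\ge D^2\Lambda(Y^r)[\hat Y,\hat Y]-C|\hat Y|^3\ge2\beta\,\ee^{-|u^r|^4}|f|^2-Cr^{-6}\|e\|^3 .
\]
Here we used that the first summand of $\Lambda$ has a minimum at $Y^r$, and that $ku-q$ vanishes there.
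Since $|u^r|^2=M\le1$, both cases give $\mathcal I\ge cr^2|f|^2-Cr^{-6}\|e\|^3$.
Integrating over $I\times\Omega$ proves \eqref{eq:across}.

By \eqref{eq:Q} and \eqref{eq:across}, for all sufficiently large $N$,
\[
\langle DS(\Theta),e\rangle\ge2r^N\|e\|^2\qquad\text{whenever }\|e\|\le r^N .
\]
This gives the lower bound on $\|DS(\Theta)\|$.
The points $\gamma(r)+\sigma e$, $0<\sigma\le1$, all have the same value of $r$.
Applying the last inequality to them gives $\partial_\sigma S(\gamma(r)+\sigma e)\ge2\sigma r^N\|e\|^2$, and hence $S(\Theta)\ge r^N\|e\|^2$.
The upper bound $S(\Theta)\le C\|e\|^2$ holds because $S$ and $DS$ vanish on the bounded curve $\gamma$, and $DS$ is Lipschitz on bounded sets.

\textbf{Step 3 (the derivative along the valley).}
The first two terms of \eqref{eq:S} do not change when constants are added to $a$ and $b$.
They therefore contribute nothing to $\langle DS(\Theta),\gamma'(r)\rangle$.
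Differentiating $D\Lambda(Y^r)=0$ in $r$ gives $D^2\Lambda(Y^r)[\partial_rY^r,\cdot\,]=0$.
Since the third derivatives of $\Lambda$ are bounded, \eqref{eq:gamma} yields
\[
\bigl|D\Lambda(Y^r+\hat Y)[\partial_rY^r]\bigr|\le C|\hat Y|^2|\partial_rY^r|\le\frac Cr|\hat Y|^2 .
\]
The same reasoning applies to $\Psi$, whose arguments stay in a bounded set.
After integration, we obtain $|\langle DS(\Theta),\gamma'(r)\rangle|\le Cr^{-1}\|e\|^2$.
Taking $N$ large enough to absorb the constants completes the proof.
\end{proof}

\end{document}
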